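# Irreversible Learning in Transformers for In-Context Associative Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Varre and Flammarion [2026] showed that a simplified two-layer transformer learns to recall permutations of length $n$ one head at a time, under a conservation law that links its two layers. If such a law held throughout parameter space, no head could fall below its initial scale, and the circuit could always be retrained. We ask whether it can. After pretraining from a small initialization, we reorder the query positions by a permutation $\rho$ and continue gradient flow. For every $n\ge3$, we determine the outcome for all $n!$ choices of $\rho$. The new task is learned unless $\rho$ exchanges the position learned last with the position that has no head. In that case the last head switches off, and the attention on the correct key stays below $1/2$ forever. The cause is that the conservation law is the restriction of a non-integrable constraint. We show that this constraint comes from a conserved quantity exactly when the exponential in the first-layer softmax is replaced by a polynomial of degree at most two. With the second-order Taylor polynomial, every task remains learnable after every curriculum.

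## 1 Introduction

Induction circuits [Olsson et al., 2022] form in stages, and their formation can now be followed in solvable models. Varre and Flammarion [2026] study a recall task whose keys are permutations. Each first-layer head learns one position, while a second-layer scale $\beta$ grows with the sharpness $\alpha$ of that head. Along the trajectories they analyze, $\beta^2-\beta(0)^2$ is an explicit nonnegative function of $\alpha$. This law sets the length of the plateaus.

The law also suggests what should happen when the task changes. A head that must attend elsewhere would lose its sharpness, return to its initial scale, and grow again in the new direction. The permutation task offers a clean test. Reordering the query gives $n!$ tasks, which are equivalent by symmetry and are all learned from scratch. *Which of them can a model that has learned one of them still learn?*

We answer this question within the same model and under the same separation of initial scales. All first-layer weights are free, so a head can move to any position.

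**Contributions.** We (i) classify the tasks that can be learned after pretraining, (ii) replace the conservation law by an exact identity valid everywhere and compute the scale each head has left for a move, and (iii) characterize the attention nonlinearities that have a true cross-layer conservation law, and show that one of them removes the failure.

### 1.1 Related works

**Incremental learning of induction heads.** Nichani et al. [2024] and Chen et al. [2024] prove that induction circuits are learned, and Yüksel et al. [2026] study the staged specialization of heads. The closest work is Varre and Flammarion [2026], whose model we use. They prove their law for the first jump and for a restricted model in which each head is tied to one position. These works train on a fixed task.

**Conservation laws.** Marcotte et al. [2023, 2025] characterize conserved quantities through Lie brackets, and we use their method in Theorem 3.4(a). Tran et al. [2026] and Nguyen and Montúfar [2026] study such laws for multi-head attention. Tian et al. [2024] derive invariants linking attention to the next layer, under additional assumptions in the softmax case. Non-integrability is a known obstacle to describing implicit bias [Gunasekar et al., 2017, Li et al., 2022]. Here we compute the sign and size of its effect along a training run. The coordinates $e^{-w_j}$ used below also appear in a Lyapunov function of Varre et al. [2026].

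**Loss of plasticity.** Trained networks can learn worse than fresh ones [Ash and Adams, 2020, Dohare et al., 2024]. Joudaki et al. [2026] describe invariant manifolds that trap gradient descent, and Wang et al. [2026] construct checkpoints at which training cannot progress. We prove that ordinary pretraining followed by one change of task leads into a trap, and identify exactly which changes do so.

## 2 Problem Setting

**Notation.** We write $\mathsf e_j$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $S_n$ for the permutations of $\{1,\dots,n\}$. The initialization scale is $\epsilon$, and
$$L=\log(1/\epsilon),\qquad r=L^{1/n}.$$
Positive constants $c,C$, and those implicit in $O$ and $\asymp$, do not depend on $\epsilon$ or on time. The notation $o(\cdot)$ refers to $\epsilon\to0$.

### 2.1 Associative recall with a reordered query

The context lists all $n!$ orderings $\pi=(\pi_0,\dots,\pi_{n-1})$ of $n$ symbols. Each of these keys is followed by an independent uniform response from a set $\mathcal R$ with $|\mathcal R|>1$. A uniformly random ordering $q$ ends the prompt. We count positions from the right and call them *offsets*. Given $q$, identify each key $\pi$ with the $\sigma\in S_n$ for which
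$$\pi_{n-\sigma(h)}=q_{n-h},\qquad h=1,\dots,n.$$
*Task* $\rho\in S_n$ asks for the response of the key $\sigma=\rho$. The original task is $\rho=\mathrm{id}$.

### 2.2 The simplified model

We adopt assumptions A0–A4 of Varre and Flammarion [2026], which give the following model. There are $k=n-1$ heads. Head $h$ has weights $w^h\in\mathbb R^n$, attention $a^h=\operatorname{softmax}(w^h)$, and a scale $\beta_h$. Set
$$B_h=\beta_h^2,\qquad M_{hj}=B_ha^h_j\quad(h\le k),\qquad M_{nj}=0.$$
Up to a term common to all keys, the score of $\pi$ is $\sum_{h,j}M_{hj}\mathbb 1\{q_{n-h}=\pi_{n-j}\}$. The second-layer attention and its marginals are therefore
$$\mu(\sigma)\propto\exp\Big(\sum_h M_{h\sigma(h)}\Big),\qquad P_{hj}=\mu\{\sigma:\sigma(h)=j\}.$$
A wrong key has the right response with probability $1/|\mathcal R|$. Hence the population dot-product loss on task $\rho$ is $(1-1/|\mathcal R|)(1-\mu(\rho))$.

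### 2.3 The final problem setup

**Gradient flow.** After absorbing a constant into the time $t$, the parameters $\theta=(\beta_h,w^h)_h$ follow $\dot\theta=\nabla\mu(\rho)$. The flow exists for all time because $\mu(\rho)$ is bounded. We also use the clock $ds=\mu(\rho)\,dt$, and a prime denotes $d/ds$. Since $\mu(\rho)$ is nondecreasing, $s\to\infty$ as $t\to\infty$.

Fix a head $h$ and drop its index. Its *target* is $\rho(h)$. Define
$$G=\mathsf e_{\rho(h)}-P_{h\cdot},\qquad f=1-P_{h\rho(h)},\qquad \bar G=\langle a,G\rangle=\sum_{j\ne\rho(h)}P_{hj}(a_{\rho(h)}-a_j).$$
In particular $|\bar G|\le f$. The gradient of $\log\mu(\rho)$ in row $h$ of $M$ is $G$. With $J=\operatorname{diag}(a)-aa^\top$, the chain rule gives
$$B'=4B\bar G,\qquad w'=BJG. \tag{1}$$

**Assumption 2.1** (Pretraining). *Initially $w^h=0$ and $\beta_h=b_h\epsilon$, where the $b_h>0$ are fixed and $b_{h+1}\le b_h/K$. The model is trained on task $\mathrm{id}$ until time $T=\tau/\epsilon$, for a fixed $\tau\ge K/b_k$, and on task $\rho$ afterwards.*

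Here $K$ is a sufficiently large constant depending only on $n$. The separation makes the heads activate in the order $1,\dots,k$, as in Theorem 3.3 of Varre and Flammarion [2026].

## 3 Technical Results

From the initialization of Assumption 2.1, gradient flow learns any of the $n!$ tasks (Lemmas B.1 and B.2). After pretraining, exactly $(n-2)!$ of them are lost.

**Theorem 3.1.** *Let $n\ge3$. Under Assumption 2.1, the following hold for all sufficiently small $\epsilon$ and all $\rho\in S_n$.*

(a) ***Pretraining succeeds:*** *At time $T$, $\mu(\mathrm{id})=1-O(\epsilon)$.*

(b) ***Retrainable tasks:*** *If $\rho$ does not exchange $n-1$ and $n$, then $\mu(\rho)\to1$ as $t\to\infty$.*

(c) ***Lost tasks:*** *If $\rho(n-1)=n$ and $\rho(n)=n-1$, then $\mu(\rho)<1/2$ for all $t\ge T$. Moreover, $\beta_{n-1}\to0$ and $\mu(\rho)\to1/2$.*

**An exact cross-layer identity.** For one head, put
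$$x_j=e^{w_j},\quad v_j=e^{-w_j},\quad Z=\sum_jx_j,\quad V=\sum_jv_j,\quad u=v-\frac Vn\mathbf 1 .$$
The sum $\sum_jw_j=0$ is conserved, so $\prod_jv_j=1$. Thus $Z,V\ge n$, and $u\in\mathbf 1^\perp$ is a global smooth coordinate for the weights. From (1),
$$v_j'=\frac BZ(\bar G-G_j),\qquad u'=-\frac BZ\,G. \tag{2}$$
The entries of $G$ sum to zero. Summing (2) therefore gives, for every task,
$$dB=\frac4n\,Z\,dV. \tag{3}$$
On the ray $w=\alpha(\mathsf e_1-\mathbf 1/n)$, the right side is $4\frac{n-1}{n^2}(e^\alpha+n-1)(1-e^{-\alpha})\,d\alpha$. Its integral is the law of Varre and Flammarion [2026]. For $n\ge3$, however, the form $Z\,dV$ is not closed. The scale depends on the path taken by the weights.

**The reserve of a head.** Suppose head $h$ is to move from offset $h$ to an offset $i\ne h$. Call the other offsets $j$ *spectators*. As coordinates, use $\xi=(v_i-v_h)/2$ and the $u_j$ of the spectators. The old and new offsets tie at $\xi=0$. Define
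$$W=\int_0^\xi4(x_h-x_i)\,d\xi,\qquad Q=B-W,$$
where the spectator coordinates are fixed in the integral. We call $Q$ the *reserve*. It is the value $B$ would have at the tie if the head moved straight there. Since $B>0$, the head cannot reach the tie while $Q<0$.

**Lemma 3.2.** *Along the flow of any task, $dQ=\sum_{j\ne h,i}\Gamma_j\,du_j$, where*
$$\Gamma_j=4(x_h-x_j)\big|_{\xi=0}+\int_0^\xi\frac4Z(x_h-x_i)(x_h-x_j)(x_i-x_j)\,d\xi. \tag{4}$$

For $n=2$ there are no spectators, so $Q=\beta(0)^2$ forever and retraining succeeds. For $n\ge3$, the last factor in (4) matters. Suppressing a spectator that receives more attention than the new offset can deplete the reserve.

**Proposition 3.3.** *Let $n\ge 3$. Under Assumption 2.1, at time $T$:*

(a) ***Profile:*** *Head $h$ has $B=(1+o(1))L$ and $v_j=\lambda_jR+O(1)$ for $j\ne h$, where $R=-u_h\asymp r$ and $\lambda_j=1+\mathbb 1\{j>h\}/(n-h)$.*

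(b) ***Large reserves:*** *If $(h,i)\ne(k,n)$, then $Q=(\kappa_{hi}+o(1))L$, where*
$$\kappa_{hi}=1-n\int_0^{\lambda_i/2}\Big(1-\frac{2\zeta}{\lambda_i}\Big)\prod_{j\ne h,i}\Big(1-\frac\zeta{\lambda_j}\Big)d\zeta\ \ge\ 4^{-n}.$$

(c) ***One negative reserve:*** *If $(h,i)=(k,n)$, then $-Q\asymp\epsilon$.*

For example, $\kappa_{1i}=(1-n2^{1-n})/(n-1)^2$. Every reserve starts at order $\epsilon^2$. Pretraining raises all but one of them to order $\log(1/\epsilon)$ and makes the remaining one negative.

**Why the last head is different.** When head $k$ starts to learn, the earlier heads have almost excluded every competitor except offset $n$. The head therefore suppresses offset $n$ more than any spectator. Rare errors of the earlier heads also make it suppress the spectators slightly. By (4), this costs more reserve than the initialization supplied.

**Sketch of proof of Theorem 3.1.** A head can also be rescued by another head. If its old offset is the target of a surviving head, it is displaced before it has spent its scale. Survival thus propagates along each cycle of $\rho$. Every cycle contains a head whose own reserve starts this chain, except the cycle $(k\ n)$. In that case nobody claims offset $k$, and we show that the reserve stays negative while the other heads rearrange. Appendix A gives the full proof.

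### 3.1 Which nonlinearities have a conservation law?

Replace the first-layer softmax by $a_j=\phi(w_j)/\sum_l\phi(w_l)$. Assume that $\phi$ is real-analytic, with $\phi>0$ and $\partial\phi>0$ on an open interval $I\ni0$. A *conservation law* is a $C^1$ function on an open subset of $\{\beta_h>0,\ w^h_j\in I\}$ that is constant along the flows of all $n!$ tasks. It is *cross-layer* if its derivative in some $\beta_h$ is not identically zero.

**Theorem 3.4.** *Let $n\ge3$.*

(a) ***Classification:*** *A cross-layer conservation law exists if and only if $\phi$ is a polynomial of degree at most two. In particular, softmax has none.*

(b) ***No lost tasks:*** *Let $\phi(w)=1+w+w^2/2$, and start from $w^h=0$ and any $\beta_h>0$. After any finite sequence of tasks, each trained for a finite time, gradient flow on any task $\rho$ satisfies $\mu(\rho)\to1$.*

The normalization in (b) is the Taylor softmax of de Brébisson and Vincent [2016]. It agrees with softmax to second order at initialization.

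### 3.2 Limitations and conclusion

**Limitations.** The results concern population gradient flow with the dot-product loss in the simplified model, and we report no experiments. The negative reserve at time $T$ has order $\epsilon$, so discretization error or gradient noise above that size may change the outcome. Theorem 3.1(b) does not assert fast retraining, since $\mu(\rho)$ is initially tiny and the clock $s$ starts slowly.

**Conclusion.** The two layers of the circuit are coupled by an exact but path-dependent identity. Through it, the order in which the heads were learned decides which tasks remain learnable. A quadratic nonlinearity removes the path dependence, and the Taylor softmax keeps every task learnable.

## A Proofs of Main Results

We first collect some consequences of (1) and (2). On the current task, let $R=-u_{\rho(h)}$. For $j\ne\rho(h)$,
$$R'=\frac BZf,\quad \|u'\|_1=2R',\quad (v_j-v_{\rho(h)})'\ge R',\quad v_{\rho(h)}'\le0,\quad |B'|\le4ZR'. \tag{5}$$
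If $a_{\rho(h)}\ge3/4$, then $\bar G\ge f/2$, so
$$B'\ge2Bf=2ZR'. \tag{6}$$
A head is *aligned* if $a_{\rho(h)}=\max_ja_j$. Its *margins* are $\Delta_{hj}=M_{h\rho(h)}-M_{hj}$.

Now consider a head whose new target is $i\ne h$. Each spectator coordinate $u_j$ starts at zero and is nondecreasing in both phases of training. Call $U=\sum_{j\ne h,i}u_j$ the *leak*, and put $y_j=u_j+U/2$. Then $y_j$ is nondecreasing, $0\le y_j\le3U/2$, and
$$v_j-v_h=y_j+\xi,\qquad v_j-v_i=y_j-\xi,\qquad v_j\ge V/n\ge1. \tag{7}$$
So offset $h$ has the largest attention when $\xi\ge0$, and offset $i$ has it when $\xi\le0$. During retraining,
$$\xi'=-\frac B{2Z}(f+P_{hh}),\qquad U'=\frac BZ(f-P_{hh}),\qquad U'\le R'\le2|\xi'|. \tag{8}$$

### A.1 Proof of Lemma 3.2

Since $\sum_lx_l\,dv_l=0$, identity (3) reads $dB=-4\langle x,du\rangle$. The coordinate directions of $\xi$ and $u_j$ are $p=\mathsf e_i-\mathsf e_h$ and $\tilde p=\mathsf e_j-(\mathsf e_h+\mathsf e_i)/2$. The $d\xi$ terms of $dB$ and $dW$ cancel, leaving $\Gamma_j=-4\langle x,\tilde p\rangle-\partial_{\tilde p}W$. At $\xi=0$ this equals $4(x_h-x_j)$.

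For any $p\perp\mathbf 1$ we have $\partial_px_l=-x_l^2(p_l-\langle a,p\rangle)$. Writing $x^2$ for the entrywise square,
$$\partial_\xi\Gamma_j=-4\partial_p\langle x,\tilde p\rangle+4\partial_{\tilde p}\langle x,p\rangle=\frac4Z\big[\langle x^2,p\rangle\langle x,\tilde p\rangle-\langle x,p\rangle\langle x^2,\tilde p\rangle\big].$$
The bracket is unchanged when $\tilde p$ is replaced by $\tilde p+p/2=\mathsf e_j-\mathsf e_h$. It then factors as in (4). ∎

### A.2 Proof of Proposition 3.3 and Theorem 3.1(a)

**Timescales.** In this paragraph the constants depend only on $n$. During pretraining, the $u_j$ with $j\ne h$ are nonnegative and sum to $R$. Thus $R\le v_j-v_h\le2R$ and $v_h\le1\le v_j$, which gives
$$v_j\asymp1+R,\qquad Z\asymp(1+R)^{n-1},\qquad a_h-a_j\asymp\frac R{1+R}.$$
Hence $dB/dR=4Z\bar G/f\asymp R(1+R)^{n-2}$, and $B\asymp\beta(0)^2+R^2(1+R)^{n-2}$. It follows that $M_{hj}=B/(Zv_j)=O(1)$ and $M_{hh}=B-O(1)$. Therefore $\mu(\sigma)\asymp\exp(-\sum_{h\le k:\sigma(h)\ne h}B_h)$. Using transpositions for the lower bounds,
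$$\mu(\mathrm{id})\asymp1,\qquad f_h\asymp P_{hn}\asymp e^{-B_h},\qquad P_{hj}\asymp e^{-B_h-B_j}\quad(j\ne h,n). \tag{9}$$

While $R\le1$ we have $\dot R\asymp\beta(0)^2+R^2$. So $R\le\beta(0)$ until time $c/\beta(0)$, and $R$ reaches $1$ by time $C/\beta(0)$. Afterwards $\dot B\asymp Be^{-B}$, so $e^B\asymp t\log t$ for $t\ge2C/\beta(0)$. Put $t_0=0$ and $t_h=2C/(b_h\epsilon)$. For $K$ large, $t_k\le T$, and every head $m>h$ has $R_m\le\beta_m(0)$ until $t_h$.

**The profile.** On $[t_h,T]$ we have $e^{-B_h}\asymp\epsilon/L$. With (9), this proves Theorem 3.1(a). It also shows that on this interval $R\asymp r$ and $B_h$ varies by $O(1)$, so $u$ varies by $o(1)$. On $[0,t_{h-1}]$ we have $u=O(\epsilon)$.

On $[t_{h-1},t_h]$ we use $du_j/dR=P_{hj}/f$. For $j<h$ this is $O(\epsilon)$ by (9). For $j,l>h$,
$$P_{hj}/P_{hl}=(1+O(\epsilon))\,e^{M_{hj}-M_{hl}},$$
because permutations moving an earlier row have relative mass $O(\epsilon)$ and the later rows of $M$ are $O(\epsilon^2)$. If $u_j>u_l$, then $M_{hj}<M_{hl}$, so $d(u_j-u_l)/dR\le C\epsilon$. Thus the $u_j$ with $j>h$ agree up to $O(\epsilon(1+R))$. Since $v_j=v_h+R+u_j$, we obtain $v_j=\lambda_jR+O(1)$ throughout $[0,T]$. This proves (a).

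**Large reserves.** Integrating $dB/dR=4Z\bar G/f$ with this profile gives
$$B=(1+o(1))\,\frac4nR^n\prod_{j\ne h}\lambda_j.$$
The integrand of $W$ equals $8\xi\prod_{j\ne h,i}v_j$. After $\xi$ is lowered by $R\zeta$, (7) gives $2\xi=R(\lambda_i-2\zeta)+O(1)$ and $v_j=R(\lambda_j-\zeta)+O(1)$. Hence
$$W=4R^n\int_0^{\lambda_i/2}(\lambda_i-2\zeta)\prod_{j\ne h,i}(\lambda_j-\zeta)\,d\zeta+O(R^{n-1}),$$
which gives the formula for $\kappa_{hi}$. The $n-1$ factors in that formula are nonnegative, and their slopes sum in absolute value to
$$n-2+\frac1{n-h+1}+\frac1{\lambda_i}\ge n-1.$$
By the AM–GM inequality their product is at most $(1-\zeta)^{n-1}$. So $\kappa_{hi}\ge(1-\lambda_i/2)^n$. If $(h,i)\ne(k,n)$, then $\lambda_i\le3/2$, which proves (b). In this case we also record that
$$y_j=(\lambda_j-\lambda_i/2)R+O(1)\ge cr\quad\text{at time }T. \tag{10}$$

**The negative reserve.** Take $(h,i)=(k,n)$. On $[t_{k-1},T]$, the coordinate $\xi$ increases from $O(\epsilon)$ to order $r$, and by (9),
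$$\frac{dU}{d\xi}=\frac{2\sum_{j<k}P_{kj}}{f+P_{kn}}\asymp\frac\epsilon L. \tag{11}$$
Thus $U(T)=O(\epsilon)$. Both $\int(1+\xi)^{n-1}dU$ and $\int_{\xi\ge1/2}\xi^{n-1}dU$ have order $\epsilon$. Lemmas 3.2 and B.3(i, iv) give $-C\epsilon\le Q\le C\epsilon^2-c\epsilon$, which proves (c). ∎

### A.3 Proof of Theorem 3.1(b)

Set $s=0$ at time $T$. Steps 1–3 hold for every $\rho$, on the interval $0\le s\le L$.

**Step 1: A priori bounds.** By (1),
$$\Big(\sum_hB_h\Big)'=4\sum_\sigma\mu(\sigma)\log\frac{\mu(\rho)}{\mu(\sigma)}\le4\log n!, \tag{12}$$
so every $B_h\le CL$. Initially $|u|\le Cr$. By (5), once $R$ has grown by a large enough multiple of $r$, we have $v_j-v_{\rho(h)}\ge r$ for all $j\ne\rho(h)$. Then $Z\ge r^{n-1}$ and (6) applies, so $R$ can grow by only $Cr$ more. Consequently, for every head,
$$\int_0^LR'\,ds\le Cr,\qquad|u|\le Cr,\qquad Z\le Cr^{n-1}. \tag{13}$$

We also claim that
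$$M_{hj}\le Cr^{n-1}=o(L)\qquad\text{for }j\notin\{h,\rho(h)\}. \tag{14}$$
Note that $M_{hj}\le B/v_j$. If $\rho(h)=h$, then $v_j\ge cr$ by Lemma B.1. Otherwise Lemmas 3.2 and B.3(i, ii) give $B=Q+W\le1+Cr^{n-1}(U+|\xi|)$, while $v_j\ge V/n\ge c(1+|u|)$. Both cases give (14).

Call a head *safe* if $B\ge cL$ on $[0,L]$. By (5) and (13), a safe head satisfies
$$f\le CR'/r,\qquad\int_0^Lf\,ds\le C. \tag{15}$$

**Step 2: An offset that nobody claims.** Suppose $h=\rho(n)\le k$. We claim that
$$B_h\ge cL\ \text{ and }\ a^h_h=1-o(1)\quad\Longrightarrow\quad P_{hh}=1-o(1). \tag{16}$$
By (14), $M_{mh}=o(L)$ for every row $m\ne h$. If $\sigma(h)\ne h$, exchanging the values of $\sigma$ at $h$ and $\sigma^{-1}(h)$ therefore raises the score by at least $cL-o(L)$. This proves (16).

**Step 3: Three ways to be safe.** A head with $\rho(h)=h$ is safe by Lemma B.1. For a moving head, $B\ge Q$, and $B$ is nondecreasing once $\xi\le0$. So it suffices to show that $Q\ge cL$ while $\xi>0$.

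*(i) A head with $\rho(h)<h$ is safe.* Here $\lambda_{\rho(h)}=1\le\lambda_j$. So $\xi-y_j=v_{\rho(h)}-v_j\le o(r)$ initially, and this difference is nonincreasing. Lemma B.3(iii) gives $\Gamma_j\ge-o(r^{n-1})$. As $U\le Cr$, the reserve loses only $o(L)$. Proposition 3.3(b) concludes.

*(ii) The head $h=\rho(n)\le k$ is safe if $(h,\rho(h))\ne(k,n)$.* By (10) and Lemma B.3(iii), $Q$ is nondecreasing while $0\le\xi\le cr$. While $\xi\ge cr$, we have $a_h=1-o(1)$. As long as also $Q\ge4^{-n}L/2$, (16) and (8) give $dU\le o(1)|d\xi|$. Since $|\Gamma_j|\le Cr^{n-1}$, the reserve loses only $o(L)$. It therefore never reaches $4^{-n}L/2$ while $\xi>0$.

*(iii) If head $m$ is safe and $h=\rho(m)\notin\{m,n\}$, then head $h$ is safe.* The event $\sigma(h)=h$ excludes $\sigma(m)=h$, so $P_{hh}\le f_m$. The spectators of head $h$ have $x_j\le1$ by (7). Hence
$$B'\ge-4BP_{hh}-4Bf/Z\ge-4f_mB-4R'.$$
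By Grönwall's inequality, (13) and (15), $B\ge cL-Cr$.

**Step 4: Conclusion.** In a cycle of $\rho$ that avoids $n$, the largest element is either fixed or covered by (i). By (iii), the whole cycle is safe. If $n$ lies in a nontrivial cycle other than $(k\ n)$, then head $\rho(n)$ is safe by (ii), and (iii) covers the other heads of that cycle.

So if $\rho$ does not exchange $k$ and $n$, all heads are safe. Since $1-\mu(\rho)\le\sum_hf_h$ and $\mu(\rho)$ is nondecreasing, (15) gives $\mu(\rho)\ge1-C/L>1/2$ for all $s\ge L$. Comparing $\rho$ with $\rho\circ(h\ n)$ gives $\mu(\rho)\le(1+e^{-B_h})^{-1}$, so no $B_h$ tends to zero. Lemma B.2 yields $\mu(\rho)\to1$. ∎

### A.4 Proof of Theorem 3.1(c)

Now $\rho$ exchanges $k$ and $n$. The heads $m<k$ lie in cycles that avoid $n$, so they are safe. Thus $F=\sum_{m<k}f_m$ satisfies $\int_0^LF\,ds\le C$.

Except in Step 2, unindexed quantities refer to head $k$ with new target $n$. Put $\ell=\sum_{j<k}P_{kj}$. Then $\ell\le F$ and $U'=B\ell/Z$.

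The reserve is negative at $s=0$. Suppose that it first vanishes at a finite time $s_*$. Statements about head $k$ in Steps 1–5 are restricted to $s\le s_*$. There $W\ge B>0$, so $\xi>0$, and Lemma B.3(ii) gives
$$B\le4\xi Z,\qquad B\le\frac{2(x_k-x_n)^2}{x_kx_n}. \tag{17}$$
Fix a small $\eta>0$. The constants $c,C$ below do not depend on $\eta$, and $\epsilon$ is taken small after $\eta$ is fixed.

**Step 1: The last head decays.** Given that all rows $m<k$ are at their targets, row $k$ takes offset $k$ with probability at least $1/2$. So $P_{kk}\ge(1-F)/2$. If $B\ge1$, then (17) gives $x_k\ge2x_n$, hence $a_k-a_n\ge1/(2n)$. Thus
$$-4\le(\log B)'\le-c\,\mathbb 1\{B\ge1\}+CF,$$
and integration yields
$$cLe^{-4s}\le B\le C(1+Le^{-cs})\qquad(s\le L). \tag{18}$$

**Step 2: The other heads acquire monotone margins.** For $S=S(\eta)$ large, there is $s_0\in[S,2S]$ with $F(s_0)\le\frac12e^{-1/\eta^2}$. We also require $e^{-cS}\le\eta$, with $c$ as in (18). We claim that all margins of the heads $m<k$ are nondecreasing on $[s_0,\infty)$.

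By Lemma B.1, it suffices to consider a head $m$ with target $i\ne m$ during the time when $\xi>0$. Let $z=Ba_i$. The map $\sigma\mapsto\sigma\circ(m\ n)$ shows that $f\ge e^{-z}(1-f)$, so $z(s_0)\ge\eta^{-2}$. At $s_0$ we have $B\asymp L$ and $a_m\ge1/n$. The spectators have $v_j\asymp r$ by (10) and (13). Hence
$$z=Ba_m\frac{v_m}{v_i}=\frac{Ba_m}{v_i^2\prod_{j\ne m,i}v_j}\asymp\Big(\frac r{v_i}\Big)^2.$$
It follows that $2\xi\le v_i\le C\eta r$ at $s_0$.

By (8), $R$ grows by at most $C\eta r$ before $\xi$ reaches zero, however long this takes. By (5), the relations $B\asymp L$, $v_j\asymp r$ and $v_i\le C\eta r$ persist during that time. So $z\ge c\eta^{-2}$, and every spectator has $a_j\le C\eta a_i$. From $J\mathsf e_l=a_l(\mathsf e_l-a)$ we obtain, for every $j\ne i$,
$$J(\mathsf e_i-\mathsf e_j)=(1+\mathbb 1\{j=m\})\,a_ia_m(\mathsf e_i-\mathsf e_m)+O(\eta a_i).$$
Any two of these vectors have inner product at least $ca_i^2$. By (1), $(Ba)'=(4Baa^\top+B^2J^2)G$, where $G=\sum_{l\ne i}P_{ml}(\mathsf e_i-\mathsf e_l)$. Since $(a_i-a_j)(a_i-a_l)\ge-a_i$,
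$$\Delta_{mj}'\ge f\,(cz^2-4z)\ge0 .$$
This proves the claim.

**Step 3: The early leak is small.** We show that
$$\int_0^{\min(s_*,\sqrt L)}\ell\,ds\le C\eta. \tag{19}$$
On $[0,s_0]$, $B$ is at least a fixed multiple of $L$ by (18). By (17), $a_n/a_k\le2/B$, and by (7) each spectator has $a_j\le na_n$. Thus $a_k=1-o(1)$, and (16) gives $\ell=o(1)$.

Now suppose $s_*>s_0$, and consider a head $m<k$ on $[s_0,\sqrt L]$. If it moves, then $\xi_m\le C\eta r$ by Step 2. While $\xi_m\ge-\eta r$, the quantity $R_m$ grows by at most $C\eta r$. This period contributes at most $C\eta$ to $\int f_m$ by (15), and changes $B_m$ by at most $C\eta L$. At all other times, and at all times for a fixed head, (6) gives $B_m'\ge cLf_m$. Summing over $m$ and using (12) and (18),
$$cL\int_{s_0}^{\sqrt L}F\,ds\le B_k(s_0)+C\sqrt L+C\eta L\le C\eta L .$$
This proves (19).

**Step 4: Where the leak occurs.** Give each injection $\iota:\{1,\dots,k-1\}\to\{1,\dots,n\}$ the weight $\exp(-\sum_m\Delta_{m\iota(m)})$. Let $\Lambda_0$ be the total weight of those with image $\{1,\dots,k-1\}$, and $\Lambda$ that of the others. By Step 2, both are nonincreasing after $s_0$. Also $1\le\Lambda_0\le2$ after $s_0$, because $F(s_0)\le1/2$.

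Each injection extends to two permutations, each with the extra factor $e^{M_{k\sigma(k)}}$. An extension with $\sigma(k)<k$ exists exactly for the injections counted in $\Lambda$. An extension with $\sigma(k)\ne n$ always exists. Since $M_{kk}$ is the largest entry of its row, (8) gives, for $s\ge s_0$,
$$\frac{dU}{|d\xi|}=\frac{2\ell}{f+P_{kk}}\le\frac\ell{P_{kk}}\le2\Lambda,\qquad\text{and}\qquad\frac{dU}{|d\xi|}\asymp\ell\asymp\frac\Lambda{1+\Lambda}\ \text{ if }B\le C. \tag{20}$$

We draw two consequences. The first is that, over both phases of training and for every $X\ge1/2$,
$$\int_{\xi\le X}dU\le C\eta X. \tag{21}$$
Pretraining contributes $O(\epsilon)$. For $s\le\sqrt L$, use (19) and the bound $U'\le4\xi\ell$ from (17). If $s_*>\sqrt L$, then by (18) and (19) some time in $[\sqrt L-1,\sqrt L]$ has $B\le C$ and $\ell\le C\eta$. By (20), $\Lambda\le C\eta$ from then on, so $dU\le C\eta|d\xi|$. This proves (21).

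For the second, let $U_*=U(s_*)$ and $U_1=\int_{\xi\ge1/2}dU$, again over both phases. Then
$$U_1\ge c\epsilon/L,\qquad U_*\le C(U_1+\epsilon). \tag{22}$$
The first inequality follows from (11). By (8), the retraining leak at $\xi\le1/2$ is at most $1$, which gives the second when $U_1\ge1$. Otherwise $U_*\le3$, so $B\le W\le C$ whenever $\xi\le1$. By (18), this happens only after $s_0$. By (20) and the monotonicity of $\Lambda$, the retraining leak at $\xi\le1/2$ is then at most a constant times that at $1/2\le\xi\le1$. This proves (22).

**Step 5: The reserve stays negative.** Lemmas 3.2 and B.3(iv) give
$$Q(s_*)\le b_k^2\epsilon^2+CU_*^2(1+U_*)^{n-2}-c\int_{\xi\ge\max(1/2,\,6U_*)}\xi^{n-1}\,dU .$$
Let $\delta>0$ be a small constant independent of $\eta$.

If $U_1\le\delta$, then $6U_*\le1/2$, and (22) gives $Q(s_*)\le C\epsilon^2+CU_1^2-cU_1<0$.

If $U_1>\delta$, then $U_*\le CU_1$. By (21), at least half of $U_1$ occurs at $\xi\ge cU_1/\eta$. For $\eta$ small, this threshold exceeds $\max(1/2,6U_*)$. Hence $Q(s_*)\le CU_1^n-c\,\eta^{1-n}U_1^n<0$.

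Both cases contradict $Q(s_*)=0$. So $Q<0$ and $\xi>0$ forever. Thus $a_n<a_k$, which gives $\mu(\rho)<\mu(\rho\circ(k\ n))$ and $\mu(\rho)<1/2$. By Lemma B.2, $B_k\to0$.

By Step 2, each head $m<k$ either becomes aligned or keeps $B_m\asymp L$. So $B_m\not\to0$, and Lemma B.2 gives $B_m\to\infty$ and $a^m_{\rho(m)}\to1$. In the limit, $\mu$ is uniform on $\rho$ and $\rho\circ(k\ n)$. ∎

### A.5 Proof of Theorem 3.4

Put $Z=\sum_j\phi(w_j)$, and define coordinates by $dv_j=-dw_j/\partial\phi(w_j)$, with $V=\sum_jv_j$. Then $B'=4B\bar G$, and (2), (3), (5) and (6) hold unchanged. The function $H$ defined by $dH=\sum_j\phi(w_j)\,dv_j$ is conserved, and $dZ=-\sum_j\partial\phi(w_j)^2\,dv_j$.

**(a)** If $\phi$ has degree at most two, then $(\partial\phi)^2=p_1\phi+p_0$ for some constants $p_0,p_1$. Hence $Z'=-p_0V'$ along every flow. By (3), the function $B-\frac4n\big(ZV+\frac{p_0}2V^2\big)$ is conserved.

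Suppose instead that $\phi$ is not such a polynomial. Then $1,\phi,(\partial\phi)^2$ are linearly independent, since differentiating a linear relation would make $\partial^2\phi$ constant. As $n\ge3$, analyticity implies that $dV,dH,dZ$ are independent on a dense set.

Let $E$ be a conservation law. In the clock $s$, the flow is linear in the rows $G$. The tasks $\rho$ and $\rho\circ(h\ n)$ differ only for head $h$, where $G$ changes by $\mathsf e_{\rho(h)}-\mathsf e_{\rho(n)}$. So $dE$ annihilates the vector fields of a single head given by arbitrary constant $G\perp\mathbf 1$. These fields lie in
$$\mathcal D=\ker dH\cap\ker\omega,\qquad\omega=dB-\tfrac4nZ\,dV,$$
and span it, because both spaces have dimension $n-1$. The function $E$ is constant along their flows, so $dE$ also annihilates their brackets. For two such fields $X,Y$,
$$dH([X,Y])=0,\qquad\omega([X,Y])=\tfrac4n(dZ\wedge dV)(X,Y).$$
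The projection of $\mathcal D$ to the $v$ coordinates is $\ker dH$. On the dense set above, the last expression is therefore nonzero for some $X,Y$. There $dE$ vanishes on all of $\ker dH$, including the direction $\partial_B$. By continuity, $\partial_BE=0$ everywhere.

**(b)** The hyperplanes $w_j=-1$ are invariant, so $w_j>-1$ at all times. Take $v_j=-\log(1+w_j)$, so that $\phi(w_j)=(1+e^{-2v_j})/2$. Here $p_0=-1$, so $Z=n+V$ along any curriculum, and (3) integrates to
$$B=B(0)+\frac2n(Z^2-n^2).$$
Convexity gives $Z\ge n-V$. Hence $V\ge0$, $Z\ge n$, and $B\ge B(0)$.

The conserved function is $H=\sum_j(v_j/2-e^{-2v_j}/4)$. If $u$ is bounded, conservation of $H$ keeps $v$ and $Z$ bounded. If $v_j-v_{\rho(h)}\to\infty$ for all $j\ne\rho(h)$, it forces $v_{\rho(h)}\to-\infty$, so $a_{\rho(h)}\to1$. Together with $Z\ge n$, these are the only properties of softmax used in Lemma B.2. That lemma therefore applies, and $\mu(\rho)\to1$. ∎

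## B Technical Lemmas

**Lemma B.1** (Aligned heads). *On a fixed task, an aligned head stays aligned. Its scale $B$, its margins, and its coordinates $v_j$ for $j\ne\rho(h)$ are nondecreasing.*

*Proof.* By (5), each $v_j-v_{\rho(h)}$ is nondecreasing, so the head stays aligned. Thus $\bar G\ge0$, which gives $B'\ge0$ and $v_j'\ge0$. Since $v_{\rho(h)}'\le0$, each ratio $a_j/a_{\rho(h)}$ is nonincreasing, and $a_{\rho(h)}$ is nondecreasing. All factors of $\Delta_{hj}=B\,a_{\rho(h)}(1-a_j/a_{\rho(h)})$ are therefore nonnegative and nondecreasing. ∎

**Lemma B.2** (A head learns or switches off). *On a fixed task, each head satisfies either $B\to0$, or $B\to\infty$ and $a_{\rho(h)}\to1$. If no head has $B\to0$, then $\mu(\rho)\to1$.*

*Proof.* Suppose $R$ is bounded. By (5), $u$ and $Z$ are bounded, and $\int Bf\,ds=\int ZR'\,ds<\infty$. So $B$ converges. Also $f\ge\mu(\rho\circ(h\ n))\ge\mu(\rho)e^{-B}$ is bounded below. Hence $\int B\,ds<\infty$, and the limit is zero.

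If $R\to\infty$, then $v_j-v_{\rho(h)}\to\infty$ for all $j\ne\rho(h)$, so $a_{\rho(h)}\to1$. By (6) and $Z\ge n$, $B\to\infty$. The last statement holds because $\rho$ is determined by its first $k$ values. ∎

**Lemma B.3** (Bounds on the reserve). *Suppose $u_j\ge0$ for all spectators. With constants depending only on $n$:*

(i) *$Z+|\Gamma_j|\le C(1+|u|)^{n-1}$ and $|\partial_\xi\Gamma_j|\le C(1+|u|)^{n-2}$.*

(ii) *$0\le W\le4\xi(x_h-x_i)=2(x_h-x_i)^2/(x_hx_i)$.*

(iii) *If $\xi\ge0$, then $\Gamma_j\ge-C(1+|u|)^{n-2}\max(\xi-y_j,0)$.*

(iv) *If $\xi\ge0$, then $\Gamma_j\le CU(1+U)^{n-2}-c\,\xi^{n-1}\,\mathbb 1\{\xi\ge\max(1/2,6U)\}$.*

*Proof.* (i) Since $\min_lv_l\le1$, every $v_l\le1+2|u|$. Each $x_l$ is a product of $n-1$ coordinates of $v$, which bounds $Z$. The integrand in (4) is at most, in absolute value, four times the product of the two largest of $x_h,x_i,x_j$. This is a product of $n-2$ coordinates of $v$. Integration bounds $\Gamma_j$.

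(ii) We have $\partial_\xi v_h=-1+a_h-a_i<0$ and $\partial_\xi v_i=1+a_h-a_i>0$. So $x_h-x_i$ is increasing in $\xi$, and it vanishes at $\xi=0$.

(iii) By (7), the boundary term in (4) is nonnegative, and the integrand has the sign of $y_j-\xi$. Apply (i) to its negative part.

(iv) The boundary term is smooth, vanishes at $U=0$, and is $O((1+U)^{n-1})$. So it is at most $CU(1+U)^{n-2}$. The integrand is positive only on $[0,y_j]\subset[0,3U/2]$, so by (i) its positive part obeys the same bound.

If $\xi\ge\max(1/2,6U)$, then $y_j\le\xi/4$. On $[\xi/2,\xi]$, the quantities $v_i$, $v_j$, $v_i-v_h$, $v_j-v_h$ and $v_i-v_j$ all have order $\xi$, by (7) and $v_h\le1$. There
$$Z\asymp x_h-x_i\asymp x_h-x_j\asymp\xi^{n-1},\qquad x_j-x_i\asymp\xi^{-1}.$$
This interval contributes at most $-c\,\xi^{n-1}$ to (4). ∎
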